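\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\RBI}{\mathcal{RBI}}
\newcommand{\SSA}{\mathcal{SSA}}

\begin{document}
\title{\Large Nonparametric Matrix Completion from $O(n)$ Samples: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of an $n\times n$ matrix with entries $M_{ij}=f(x_i,y_j)$, where the link function $f$ and the random latent vectors $x_i\in[0,1]^k$ and $y_j\in[0,1]^\ell$ are all unknown. Such a matrix typically has full rank. The existing guarantees for this model give vanishing error only when the number of observed entries per row tends to infinity.

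We prove that for analytic links a fixed number of entries per row is enough, and we determine that number. If the observed positions form $d$ random perfect matchings, then consistent completion is possible for every analytic link if and only if $d\ge k+\ell+1$. The estimator does not know the link, the latent distributions or the dimensions, and no incoherence or nondegeneracy condition is imposed. On all but an arbitrarily small fraction of the entries its error is polynomially small in $n$, and it amplifies adversarial noise by only a constant factor. This estimator takes exponential time. A second algorithm runs in time $O(n\log n)$ and is consistent once $d$ exceeds a constant that depends on the model.

The main tool is a rigidity theorem for block models on sparse random regular graphs, which we prove by entropy inequalities.
\end{abstract}

\section{Introduction}
In the latent variable model of collaborative filtering, user $i$ has a hidden vector $x_i\in[0,1]^k$, item $j$ has a hidden vector $y_j\in[0,1]^\ell$, and their rating is $M_{ij}=f(x_i,y_j)$ for an unknown function $f$. The task is to predict all $n^2$ ratings from as few of them as possible. An inner product $f$ gives low-rank matrix completion. Other choices give kernel matrices, factor models with an unknown nonlinearity, and neural networks applied to a pair of embeddings. We ask how many entries per row are needed for the mean squared error to vanish as $n\to\infty$.

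One line of work approximates $M$ by a matrix of low rank. Chatterjee \cite{Cha} proved that singular value thresholding is consistent for Lipschitz links from polynomially many entries per row. Xu \cite{Xu} and Xiang et al.\ \cite{Xia} obtained rates for smooth links from polylogarithmically many. A second line compares rows with their neighbors \cite{LSSY,BCLS,SPD}, and a third fits a block model by least squares \cite{GLMZ}. The smallest requirement in these papers is that the number of entries per row diverge. They allow noise of constant variance, for which divergence is necessary, and they leave open what happens when the observations are accurate. Table \ref{tab} gives a comparison.

\begin{table}[h]
\centering
\caption{Entries per row used for vanishing mean squared error. Results marked $\dagger$ allow noise of constant variance.}\label{tab}
\medskip
\begin{tabular}{l|lll}
\hline
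Method & Link & Entries per row & Time\\ \hline\hline
\cite{Cha}$^\dagger$ & Lipschitz, $k=\ell$ & $\omega(n^{k/(k+2)})$ & polynomial\\
\cite{LSSY}$^\dagger$ & Lipschitz & $n^{1/2+\Omega(1)}$ & polynomial\\
\cite{Xu,Xia}$^\dagger$ & smooth & $\mathrm{poly}(\log n)$ & polynomial\\
\cite{BCLS}$^\dagger$ & Lipschitz, finite rank & $\omega(1)$ & polynomial\\
\cite{GLMZ}$^\dagger$ & H\"older & $\omega(1)$ & exponential\\ \hline
Theorems \ref{thm:main} and \ref{thm:lower} & analytic & $k+\ell+1$, optimal & exponential\\
Theorem \ref{thm:fast} & analytic & $O(1)$ & $O(n\log n)$\\ \hline
\end{tabular}
\end{table}

More is known when $M$ has low rank. An incoherent matrix of bounded rank can be recovered exactly from $O(\log n)$ entries per row; see \cite{Har,Yan} for the optimal dependence on the rank. For bounded rank, incoherence and condition number, Gamarnik, Li and Zhang \cite{GLZ} reach relative error $\epsilon$ from $O(\log^2(1/\epsilon))$ entries per row. Low-rank approximation cannot answer our question, because the rank needed to approximate a general link grows as the error decreases. Counting parameters is known to give the right order for identifying a known analytic family from generic experiments \cite{Son}, and the right number of generic linear measurements for a low-rank matrix \cite{RSB}. In our problem the family is unknown, and each measurement involves only one row and one column.

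We show that counting the $(k+\ell)n$ latent coordinates nevertheless gives the exact answer. One more entry per row than this count suffices for every analytic link, so ignorance of the link costs nothing. Our first algorithm, Regular Block Interpolation ($\RBI$), fits a block model subject to two conditions that can be checked on the sample. We prove that every block model that passes these checks generalizes. Conversely, $k+\ell$ entries per row can fail even when the link is known. Our second algorithm, Spectral Signature Averaging ($\SSA$), runs in nearly linear time at the price of a larger constant.

Several ingredients come from earlier work. Lemma \ref{lem:types} is a conditional version of the first-moment entropy inequalities for random regular graphs \cite{Bow,BS}. Lemma \ref{lem:analytic} uses the Bautin ideal method \cite{FY}. The analysis of $\SSA$ passes from a spectral estimate to a problem on a tree, as in \cite{MNS}. As in \cite{GLZ}, it uses independent sparse regular graphs for its stages, and it treats ill-conditioned local least squares problems separately after showing that they are rare. The lower bound controls a determinant through the integrality of its coefficients, a device familiar from \cite{Luc}.

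Section \ref{sec:model} describes the model, and Section \ref{sec:results} states the algorithms and the theorems. Sections \ref{sec:rbi} and \ref{sec:ssa} analyze the two algorithms, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:open} lists open questions.

Our notation is as follows. We write $[n]=\{1,\dots,n\}$, and w.h.p.\ means with probability tending to one as $n\to\infty$. The spectral norm is $\|\cdot\|$ and the entrywise product is $\circ$. Logarithms are natural, $H$ is Shannon entropy, $H_2$ is the binary entropy function, and $\MI$ is mutual information. We use standard facts about entropy and types from \cite{CT}. In particular, if an event has probability at most $p<1$ under the product of the marginals of $(U,V)$, then by data processing its probability under the joint law is at most
\begin{equation}\label{eq:change}
\frac{\MI(U;V)+\log2}{\log(1/p)}.
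\end{equation}

\section{Problem Formulation and Assumptions}\label{sec:model}
Let $X=[0,1]^k$ and $Y=[0,1]^\ell$ with $k,\ell\ge1$, and let $M_{ij}=f(x_i,y_j)$ for $i,j\in[n]$. The model $(f,P,Q)$ does not depend on $n$ and satisfies two assumptions.
\begin{itemize}
\item \textbf{Assumption 1.} The function $f$ is real analytic on a neighborhood of $X\times Y$, and $|f|\le1$ on $X\times Y$.
\item \textbf{Assumption 2.} The vectors $x_i\sim P$ and $y_j\sim Q$ are independent, and $P$ and $Q$ have bounded densities.
\end{itemize}
Let $\pi_1,\dots,\pi_d$ be independent uniform permutations of $[n]$, independent of the latent vectors. The number $d$ is fixed. The observed positions are
\[
\Omega=\{(i,\pi_s(i)):i\in[n],\ s\in[d]\},
\]
and we regard them as the edges of a bipartite graph. The learner receives the permutations and values $\tilde M_{ij}$ for $(i,j)\in\Omega$. The observations have \emph{precision $h$} if $|\tilde M_{ij}-M_{ij}|\le h$. The errors may be chosen by an adversary who knows everything. The observations are \emph{exact} if $\tilde M_{ij}=M_{ij}$. The loss of an estimate is
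\[
\mathcal L(\hat M)=n^{-2}\|\hat M-M\|_F^2,
\]
and an estimator is \emph{consistent} if its loss tends to zero in probability.

Two features of the model are needed for consistency from $O(n)$ entries. First, the sample has to be spread over the rows, since independent uniform positions miss a constant fraction of them. Second, analyticity cannot be relaxed to infinite differentiability. Take $f(x,y)=x\psi(y)$ with uniform latent variables, where $\psi$ is smooth and vanishes exactly on $[0,1/2]$. A row then shows only zeros with probability at least $2^{-d}$, whatever $x_i$ is.

We do not assume that the latent vectors are identifiable. We compare them through the pseudometrics
\[
\rho(x,x')=\max_{y\in Y}|f(x,y)-f(x',y)|,\qquad
\rho'(y,y')=\max_{x\in X}|f(x,y)-f(x,y')|.
\]

\section{Main Results}\label{sec:results}
Let $d\ge3$ and $K=\lceil n^{1/(8d)}\rceil$. A \emph{block model} is a triple $(u,v,g)$ consisting of labelings $u,v:[n]\to[K]$ and an integer table $g:[K]^2\to\mathbb Z$. A \emph{row label} is a value taken by $u$, and a \emph{column label} is a value taken by $v$. For row labels $a,a'$ put
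\[
\dist(a,a')=\max_j|g(a,v_j)-g(a',v_j)|,
\]
and define the distance between column labels symmetrically. Let $I$ be a uniform element of $[n]$ and let $J_s=\pi_s(I)$. Entropies involving $I$ are computed with everything else held fixed, so they are functions of the sample.

\begin{definition}\label{def:regular}
Let $C\ge1$. A block model is \emph{$C$-regular} if there are positive integers $\kappa,\lambda$ with $\kappa+\lambda=d-1$ for which the following hold.
\begin{itemize}
\item[(R1)] For every $S\subset[d]$ with $|S|=\kappa$,
\[
H\big(u_I\ \big|\ (v_{J_s},\,g(u_I,v_{J_s}))_{s\in S}\big)\le C.
\]
\item[(R2)] For all row labels $a,a'$ at positive distance and all $t\ge1$,
\[
\frac1n\big|\{j:|g(a,v_j)-g(a',v_j)|\le t\}\big|\le C\Big(\frac{t}{\dist(a,a')}\Big)^{1/C}.
\]
\end{itemize}
Both conditions must also hold with rows and columns exchanged, with $\pi_s^{-1}$ in place of $\pi_s$ and $\lambda$ in place of $\kappa$.
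\end{definition}
These conditions become weaker as $C$ grows, and every block model satisfies them for some $C$.

\medskip
\noindent\textbf{Regular Block Interpolation algorithm ($\RBI$)}
\begin{itemize}
\item[] \textbf{Input:} the permutations, the observed values and a precision $h$.
\item[] \textbf{Search:} among the block models with $|g|\le1/h$ and $|hg(u_i,v_j)-\tilde M_{ij}|\le3h$ on $\Omega$, find one that is $C$-regular for the smallest possible integer $C$.
\item[] \textbf{Output:} $\hat M_{ij}=hg(u_i,v_j)$, or $\hat M=0$ if no block model fits.
\end{itemize}

To see why this should work, think of the label of a row as a hypothesis about its latent vector. Condition (R1) says that $\kappa$ neighbors leave, in the sense of entropy, a bounded number of hypotheses. Each unit of entropy that the row labels have beyond the truth therefore costs $d/\kappa$ units in the log-probability of the random graph. For column labels the cost is $d/\lambda$. When $d>\kappa+\lambda$, only a bounded amount of excess entropy can be afforded. Once the hypotheses form a short list, (R2) says that a single neighbor usually selects the right one. This makes the remaining entropy contract.

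\begin{theorem}\label{thm:main}
Suppose Assumptions 1 and 2 hold, $d\ge k+\ell+1$, and the observations have precision $h=h_n$ with $n^{-1/(8d^2)}\le h\le1$. For every $\eta>0$ there is a constant $\Lambda=\Lambda(f,P,Q,d,\eta)$ such that w.h.p.\ the output of $\RBI$ satisfies
\[
|\hat M_{ij}-M_{ij}|\le\Lambda h\quad\text{for all but $\eta n^2$ pairs }(i,j).
\]
In particular, $\RBI$ is consistent whenever $h\to0$.
\end{theorem}
With exact observations one takes $h=n^{-1/(8d^2)}$. The next theorem shows that the bound on $d$ cannot be improved for any pair of dimensions.

\begin{theorem}\label{thm:lower}
For all $k,\ell\ge1$ there are a link $f$ satisfying Assumption 1 and a constant $c>0$ with the following property. If $P$ and $Q$ are uniform and $d\le k+\ell$, then every estimator has $\liminf_n\E\mathcal L(\hat M)\ge c$. This holds even if the observations are exact and $f$ is known.
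\end{theorem}

The search in $\RBI$ is exhaustive, so we also give an efficient algorithm. Let $\Pi_s$ be the matrix with ones at the positions $(i,\pi_s(i))$. Put $d_1=\lfloor d/2\rfloor$ and $T=\lceil\log\log\log n\rceil$. Cover the ball of radius $d$ in $\R^{2d}$ by finitely many grid cells of diameter at most $1/d$, and treat the rest of the space as one more cell.

\medskip
\noindent\textbf{Spectral Signature Averaging algorithm ($\SSA$)}
\begin{itemize}
\item[] \textbf{Input:} the permutations and exact observations.
\item[] \textbf{Initialize:} set $A=\frac n{d_1}\sum_{s\le d_1}M\circ\Pi_s$. Draw a standard Gaussian matrix $\Xi\in\R^{n\times2d}$, and let $Z$ be an orthonormal basis of the range of $(AA^{\top})^{\lceil\log_2n\rceil}A\Xi$. The \emph{class} of row $i$ is the cell containing the $i$-th row of $\sqrt nZ$, padded with zeros if necessary. Obtain classes of columns from $A^{\top}$ in the same way.
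\item[] \textbf{Refine:} a \emph{word} is a sequence of at most $T$ indices from $\{d_1+1,\dots,d\}$ that does not start with $d$ and has no two equal consecutive indices. Following the corresponding matchings gives a walk from any vertex. The \emph{signature} of a vertex consists of its class and, for each nonempty word, the class of the last vertex and the value $\lfloor2^TM_e\rfloor$ on the last edge $e$ of the walk.
\item[] \textbf{Output:} $\hat M_{ij}$ is the average of $M_{i'\pi_d(i')}$ over those $i'$ for which $i'$ has the signature of $i$ and $\pi_d(i')$ has the signature of $j$. An empty average is zero.
\end{itemize}

\begin{theorem}\label{thm:fast}
Suppose Assumptions 1 and 2 hold. There is $d_0=d_0(f,P,Q)$ such that $\SSA$ is consistent for every fixed $d\ge d_0$.
\end{theorem}

For fixed $d$, the initialization uses $O(\log n)$ products with a matrix that has $O(n)$ nonzero entries. A signature has length $(\log\log n)^{O(1)}$, and there are $n^{o(1)}$ possible signatures. The output is stored as two labelings and a table of size $n^{o(1)}$. Hence $\SSA$ uses $O(n\log n)$ arithmetic operations, after which any entry can be read in constant time.

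\section{Analysis of the $\RBI$ algorithm}\label{sec:rbi}
\subsection{Accuracy of the algorithm. Proof of Theorem \ref{thm:main}}
The proof rests on two statements. The first provides a regular block model that is close to $M$.

\begin{proposition}\label{prop:exist}
Under the hypotheses of Theorem \ref{thm:main} there is an integer $C=C(f,P,Q,d)$ with the following property. For large $n$ there is a block model $(\xi,\zeta,g^*)$, independent of the permutations, such that $|g^*|\le1/h$,
\[
|hg^*(\xi_i,\zeta_j)-M_{ij}|\le2h\quad\text{for all }i,j,
\]
and $(\xi,\zeta,g^*)$ is $C$-regular w.h.p.
\end{proposition}

The second is the rigidity theorem. It is purely combinatorial.

\begin{theorem}\label{thm:rigid}
For all $d\ge3$, $C\ge1$ and $\eta>0$ there is $\Lambda=\Lambda(d,C,\eta)$ with the following property. Fix any block model $(\xi,\zeta,g^*)$. With probability $1-o(1)$ over the permutations, uniformly in this model, every $C$-regular block model $(u,v,g)$ with
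\begin{equation}\label{eq:fit}
|g(u_i,v_j)-g^*(\xi_i,\zeta_j)|\le6\quad\text{for all }(i,j)\in\Omega
\end{equation}
satisfies $|g(u_i,v_j)-g^*(\xi_i,\zeta_j)|\le\Lambda$ for all but $\eta n^2$ pairs $(i,j)$.
\end{theorem}

Both statements are proved below. We first deduce the main theorem from them.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The model of Proposition \ref{prop:exist} is feasible in the search. Hence w.h.p.\ the selected model $(u,v,g)$ is $C$-regular. Both models are within $3h$ of the observations, so (\ref{eq:fit}) holds. Condition on the latent vectors and apply Theorem \ref{thm:rigid}. This gives $|\hat M_{ij}-M_{ij}|\le(\Lambda+2)h$ outside $\eta n^2$ pairs. The loss is then at most $(\Lambda+2)^2h^2+4\eta$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Rigidity of regular block models. Proof of Theorem \ref{thm:rigid}}
For arbitrary labelings $u,v:[n]\to[K]$, write $U=(\xi_I,u_I)$ and $V_s=(\zeta_{J_s},v_{J_s})$. We abbreviate $H(u_I\mid\xi_I)$ by $H(u\mid\xi)$. Likewise $H(v\mid\zeta)$ stands for $H(v_{J_s}\mid\zeta_{J_s})$, which does not depend on $s$. Define
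\[
\mathcal T(u,v)=\sum_{s=1}^dH(V_s)-H(V_1,\dots,V_d\mid U).
\]
Subadditivity of entropy gives
\begin{equation}\label{eq:edge}
\mathcal T(u,v)\ge\sum_{s=1}^d\MI(U;V_s).
\end{equation}
The randomness of the graph enters only through the next lemma.

\begin{lemma}\label{lem:types}
With probability $1-o(1)$, uniformly in $\xi$ and $\zeta$, all labelings $u,v$ satisfy
\begin{equation}\label{eq:types}
\mathcal T(u,v)\le H(u\mid\xi)+H(v\mid\zeta)+n^{-1/2},
\end{equation}
as well as the same inequality with rows and columns exchanged.
\end{lemma}
\begin{proof}
Call the law of $(U,V_1,\dots,V_d)$ the type of $(u,v)$. It determines all the entropies in (\ref{eq:types}). There are at most $(n+1)^{K^{2d+2}}$ types, and $K^{2d+2}=O(n^{1/3})$.

Fix a type. At most $e^{nH(u\mid\xi)}$ labelings $u$ and $e^{nH(v\mid\zeta)}$ labelings $v$ agree with its marginals. Fix such a pair. The $d$ sequences $((\zeta_{\pi_s(i)},v_{\pi_s(i)}))_{i\in[n]}$ are independent. Each is uniform over the rearrangements of $((\zeta_j,v_j))_{j\in[n]}$, of which there are at least $(n+1)^{-K^2}e^{nH(V_s)}$. At most $e^{nH(V_1,\dots,V_d\mid U)}$ choices of these sequences produce the given type. Hence the probability that some pair has this type is at most
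\[
(n+1)^{dK^2}\exp\big(n[H(u\mid\xi)+H(v\mid\zeta)-\mathcal T(u,v)]\big).
\]
The sum over the types that violate (\ref{eq:types}) is at most $\exp(O(n^{1/3}\log n)-\sqrt n)$. The exchanged inequality follows by using the inverse permutations.
\end{proof}

For the rest of this subsection we assume the conclusion of Lemma \ref{lem:types}, and we fix a $C$-regular model $(u,v,g)$ satisfying (\ref{eq:fit}). Our first step bounds its excess entropy by a constant, although the labels may carry of order $\log n$ units.

\begin{lemma}\label{lem:bounded}
We have $H(u\mid\xi)+H(v\mid\zeta)\le B$, where $B=2d(C+d\log13)+d$.
\end{lemma}
\begin{proof}
Write $V_S=(V_s)_{s\in S}$, and let $\mathrm{av}_S$ denote the average over the subsets of $[d]$ of size $\kappa$. Shearer's inequality and subadditivity give
\[
\frac\kappa dH(V_1,\dots,V_d\mid U)\le\mathrm{av}_SH(V_S\mid U),\qquad
\frac\kappa d\sum_sH(V_s)\ge\mathrm{av}_SH(V_S).
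\]
Therefore $\frac\kappa d\mathcal T(u,v)\ge\mathrm{av}_S\MI(U;V_S)$.

By (\ref{eq:fit}), the pair $(\xi_I,\zeta_{J_s})$ leaves at most $13$ possible values for $g(u_I,v_{J_s})$. Together with (R1), this gives $H(u_I\mid\xi_I,V_S)\le C'$, where $C'=C+d\log13$. Hence
\[
\MI(U;V_S)\ge H(u\mid\xi)-H(u_I\mid\xi_I,V_S)\ge H(u\mid\xi)-C'.
\]
Put $\Sigma=H(u\mid\xi)+H(v\mid\zeta)$. Using (\ref{eq:types}), and then arguing symmetrically, we obtain
\[
d\big(H(u\mid\xi)-C'\big)\le\kappa(\Sigma+1),\qquad d\big(H(v\mid\zeta)-C'\big)\le\lambda(\Sigma+1).
\]
Adding these and using $\kappa+\lambda=d-1$ gives $\Sigma\le2dC'+d$.
\end{proof}

Next we show that almost all of this entropy concerns labels at bounded distance from one another. A \emph{$(\Lambda,\delta)$-summary} of $u$ is a map $\tau$ from $[n]$ to the row labels such that $\dist(\tau_i,u_i)\le\Lambda$ for all but $\delta n$ rows. Let $\Phi(\Lambda,\delta)$ be the minimum of $H(\tau\mid\xi)$ over such summaries. Define $\Psi(\Lambda,\delta)$ in the same way for $v$. A labeling summarizes itself, so both quantities are at most $B$.

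\begin{lemma}\label{lem:contract}
For all $\delta,\epsilon\in(0,1)$ there are $\delta'\in(0,1)$ and $\Gamma\ge1$, depending only on $d,C,\delta,\epsilon$, such that for $n\ge4/\epsilon^2$ and all $\Lambda\ge1$,
\[
(d-1)\,\Phi(\Gamma\Lambda,\delta)\le\Psi(\Lambda,\delta')+\epsilon.
\]
The same holds with $\Phi$ and $\Psi$ exchanged.
\end{lemma}
\begin{proof}
Decreasing $\delta$ can only increase $\Phi$, so assume that $\delta\le1/2$ and $H_2(\delta)\le\epsilon/(4d)$. Put $R=e^{B/\delta}$. Choose $\delta'\le1/4$ such that
\[
H_2(2\delta')+2\delta'\log R\le\epsilon/(4d).
\]
Then choose $\gamma\ge1$ so large that $p=R^2C\gamma^{-1/C}$ satisfies $p<1$ and $(B+2)/\log(1/p)\le\delta'$. Set $t=16\Lambda$ and $\Gamma=16\gamma R$.

\emph{The row summary.} For each value $c$ of $\xi$, let
\[
L(c)=\{a:\PP(u_I=a\mid\xi_I=c)\ge1/R\}.
\]
Each list has at most $R$ elements. The variable $-\log\PP(u_I\mid\xi_I)$ has mean at most $B$, so Markov's inequality gives $\PP(u_I\notin L(\xi_I))\le\delta$. Join two elements of a list when their distance is at most $\gamma t$, and pick a representative in each connected component. If $u_i\in L(\xi_i)$, let $\tau_i$ be the representative of its component. Otherwise let $\tau_i$ be the fixed label $u_1$. Components have diameter at most $R\gamma t=\Gamma\Lambda$, so $\tau$ is a $(\Gamma\Lambda,\delta)$-summary.

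\emph{Ambiguous edges are rare.} For a column label $b$, call $(c,b)$ ambiguous if some $a,a'\in L(c)$ satisfy $\dist(a,a')>\gamma t$ and $|g(a,b)-g(a',b)|\le t$. By (R2), for each $c$ the pair $(c,v_j)$ is ambiguous for at most $pn$ columns $j$. By (\ref{eq:edge}), (\ref{eq:types}) and Lemma \ref{lem:bounded}, we have $\MI(\xi_I;v_{J_s})\le B+1$. It follows from (\ref{eq:change}) that $(\xi_I,v_{J_s})$ is ambiguous with probability at most $\delta'$.

\emph{One neighbor nearly determines the summary.} Let $\tau'$ be a summary of $v$ attaining $\Psi(\Lambda,\delta')$. Fix $s$ and write $J=J_s$. Let $\hat a$ minimize
\[
|g(a,\tau'_J)-g^*(\xi_I,\zeta_J)|\quad\text{over }a\in L(\xi_I),
\]
and let $\hat\tau$ be the representative of its component. If the list is empty, put $\hat\tau=u_1$. Thus $\hat\tau$ is a function of $(\xi_I,\zeta_J,\tau'_J)$.

Suppose that $u_I\in L(\xi_I)$ and $\dist(\tau'_J,v_J)\le\Lambda$. By (\ref{eq:fit}), the displayed quantity is at most $\Lambda+6$ at $a=u_I$, and hence also at $a=\hat a$. Therefore
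\[
|g(\hat a,v_J)-g(u_I,v_J)|\le2(\Lambda+6)+2\Lambda\le t.
\]
Unless $(\xi_I,v_J)$ is ambiguous, this forces $\dist(\hat a,u_I)\le\gamma t$, and so $\hat\tau=\tau_I$. We conclude that the event $\{u_I\in L(\xi_I),\ \hat\tau\ne\tau_I\}$ has probability at most $2\delta'$. Revealing the indicators of this event and of $\{u_I\notin L(\xi_I)\}$ shows that
\[
H(\tau_I\mid\xi_I,\zeta_J,\tau'_J)\le H_2(\delta)+H_2(2\delta')+2\delta'\log R\le\frac\epsilon{2d}.
\]

Consequently $\MI\big((\xi_I,\tau_I);(\zeta_{J_s},\tau'_{J_s})\big)\ge H(\tau\mid\xi)-\epsilon/(2d)$ for every $s$. Applying (\ref{eq:edge}) and (\ref{eq:types}) to the labelings $\tau,\tau'$ gives
\[
d\,H(\tau\mid\xi)-\epsilon/2\le H(\tau\mid\xi)+H(\tau'\mid\zeta)+\epsilon/2,
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Assume $\eta<1$ and put $\epsilon=\eta/18$. We claim that for every integer $m\ge0$ and every $\delta\in(0,1)$ there is $\Lambda_0\ge1$, depending only on $d,C,\eta,m,\delta$, such that
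\[
\max\{\Phi(\Lambda_0,\delta),\Psi(\Lambda_0,\delta)\}\le2^{-m}B+\epsilon.
\]
The case $m=0$ is Lemma \ref{lem:bounded}. Since $d-1\ge2$, Lemma \ref{lem:contract} derives the case $(m+1,\delta)$ from the case $(m,\delta')$.

Take $\delta=\eta/9$ and $m$ with $2^{-m}B\le\epsilon$. We obtain $(\Lambda_0,\delta)$-summaries $\tau,\tau'$ with $H(\tau\mid\xi)\le\delta$ and $H(\tau'\mid\zeta)\le\delta$. Let $\phi(c)$ be a most likely value of $\tau_I$ given $\xi_I=c$. Every distribution satisfies $1-\max_ap_a\le-\log\max_ap_a\le H$, so $\PP(\tau_I\ne\phi(\xi_I))\le\delta$. Thus $\dist(u_i,\phi(\xi_i))\le\Lambda_0$ outside a set of $2\delta n$ rows. Similarly, there is a map $\psi$ with $\dist(v_j,\psi(\zeta_j))\le\Lambda_0$ outside a set of $2\delta n$ columns.

Define $F(c,c')=g(\phi(c),\psi(c'))-g^*(c,c')$. If neither $i$ nor $j$ is exceptional, then
\begin{equation}\label{eq:F}
|g(u_i,v_j)-g^*(\xi_i,\zeta_j)-F(\xi_i,\zeta_j)|\le2\Lambda_0.
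\end{equation}
By (\ref{eq:fit}) and (\ref{eq:F}), we have $|F(\xi_I,\zeta_{J_1})|\le2\Lambda_0+6$ with probability at least $1-4\delta$. Applying (\ref{eq:edge}) and (\ref{eq:types}) to constant labelings gives $\MI(\xi_I;\zeta_{J_1})\le n^{-1/2}$. By Pinsker's inequality, the same bound on $|F(\xi_i,\zeta_j)|$ holds for a fraction at least $1-4\delta-n^{-1/4}$ of all pairs. A second use of (\ref{eq:F}) gives
\[
|g(u_i,v_j)-g^*(\xi_i,\zeta_j)|\le4\Lambda_0+6
\]
outside a fraction $8\delta+n^{-1/4}$ of the pairs. This fraction is at most $\eta$ for large $n$.
\end{proof}

\subsection{Existence of a regular block model. Proof of Proposition \ref{prop:exist}}
Let $\G$ be the closure, in the uniform norm on $Y$, of the set of normalized differences
\[
\frac{f(x,\cdot)-f(x',\cdot)}{\rho(x,x')},\qquad\rho(x,x')>0.
\]
The following consequences of analyticity are proved in Appendix \ref{app:analytic}. Parts (a) and (b) have symmetric versions for columns.

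\begin{lemma}\label{lem:analytic}
Suppose Assumptions 1 and 2 hold.
\begin{itemize}
\item[(a)] There are $y^1,\dots,y^m\in Y$ and $C_1$ such that the map $\varphi(x)=(f(x,y^s))_{s\le m}$ satisfies $\rho(x,x')\le C_1\|\varphi(x)-\varphi(x')\|_\infty$.
\item[(b)] The set $\G$ is compact. There are $C_2$ and $\alpha\in(0,1]$ such that $Q(|G|\le t)\le C_2t^\alpha$ for all $G\in\G$ and $t>0$.
\item[(c)] If $F$ is real analytic near a cube and is not identically zero on it, then $\log|F|$ is integrable on the cube.
\end{itemize}
\end{lemma}

We also use Gabrielov's finiteness theorem (see \cite[Theorem 3.14]{BM}). It states that if a vector-valued function $F(x,w)$ is real analytic near a product of two compact boxes, then the number of connected components of $\{x:F(x,w)=0\}$ in the first box is bounded uniformly over $w$ in the second. Put
\[
k_0=\max_{x\in X}\ \dim\mathrm{span}\{\nabla_xf(x,y):y\in Y\}\le k.
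\]

\emph{The partition.} We first partition $X$ into $O(h^{-k_0})$ sets of $\rho$-diameter at most $h/2$, by Vitushkin's counting argument \cite{YC}. Take a grid of mesh $h/(2C_1)$ in $\R^m$. A \emph{flat} is a subspace obtained by fixing some of the coordinates at grid values. The derivative of $\varphi$ has rank at most $k_0$ on $X$. By Sard's theorem, every projection of $\varphi(X)$ to $k_0+1$ coordinates is a null set. We may therefore shift the grid so that $\varphi(X)$ meets no flat of codimension greater than $k_0$. It then meets $O(h^{-k_0})$ flats, and the preimage of each has boundedly many components.

Given a closed grid cube that meets $\varphi(X)$, choose a face of least dimension that meets $\varphi(X)$. The relative boundary of this face misses $\varphi(X)$. Hence some component of the preimage of its flat is mapped into the relative interior of the face. Each component is obtained in this way from at most $2^m$ cubes. Thus $\varphi(X)$ meets $O(h^{-k_0})$ cubes, and the preimages of the half-open cubes form the required partition.

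Let $\xi(x)$ be the index of the part containing $x$, and define $\zeta(y)$ in the same way. Since $k,\ell<d$ and $h\ge n^{-1/(8d^2)}$, there are at most $K$ parts for large $n$. Fix a point $x^\circ_a$ in each part of $X$ and a point $y^\circ_b$ in each part of $Y$. Let $g^*(a,b)$ be $f(x^\circ_a,y^\circ_b)/h$ rounded toward zero. Then $|g^*|\le1/h$ and
\begin{equation}\label{eq:approx}
|hg^*(\xi(x),\zeta(y))-f(x,y)|\le2h\quad\text{on }X\times Y.
\end{equation}
Set $\xi_i=\xi(x_i)$ and $\zeta_j=\zeta(y_j)$. We take $\kappa=k$ and $\lambda=d-1-k\ge\ell$, and we check regularity for rows. The argument uses only $\kappa\ge k_0$, so it applies to columns as well.

\emph{Condition (R1).} Let $x\sim P$ and $y=(y_1,\dots,y_\kappa)\sim Q^\kappa$ be independent, and put $z_s=g^*(\xi(x),\zeta(y_s))$. Since the $z_s$ are functions of the labels,
\begin{align}
H\big(\xi(x)\mid(\zeta(y_s),z_s)_{s\le\kappa}\big)
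&=H(\xi(x))-H\big(z_1,\dots,z_\kappa\mid(\zeta(y_s))_{s\le\kappa}\big)\nonumber\\
&\le k_0\log(1/h)+O(1)-H(z_1,\dots,z_{k_0}\mid y).\label{eq:pop}
\end{align}
We show that the right side is $O(1)$. This is clear if $k_0=0$. Otherwise, some $k_0\times k_0$ minor $\mathcal J(x,y)$ of the derivative of $x\mapsto(f(x,y_s))_{s\le k_0}$ is not identically zero. Lemma \ref{lem:analytic}(c) and Assumption 2 give $\E\log|\mathcal J|>-\infty$.

Fix $y$, and let $E_w$ be the set of $x$ for which $(z_1,\dots,z_{k_0})=w$. By (\ref{eq:approx}), the map above sends $E_w$ into a cube of side $4h$. Fix the coordinates of $x$ that do not belong to the minor. Preimages at which $\mathcal J\ne0$ are then isolated, so Gabrielov's theorem bounds their number uniformly. The area formula, Fubini's theorem and the bound on the density of $P$ give
\[
\int_{E_w}|\mathcal J|\,dP\le C_3h^{k_0}.
\]
By Jensen's inequality, $\E[\log|\mathcal J|\mid y,w]\le\log\big(C_3h^{k_0}/P(E_w)\big)$. Taking expectations,
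\[
H(z_1,\dots,z_{k_0}\mid y)\ge k_0\log(1/h)+\E\log|\mathcal J|-\log C_3.
\]
Thus (\ref{eq:pop}) is bounded uniformly in $h$.

It remains to pass to empirical entropies. Fix $S$ of size $\kappa$. The expected number of rows with a repeated neighbor is $O(1)$. Given the permutations, for every other row $i$ the vector $(\xi_i,(\zeta_{\pi_s(i)})_{s\in S})$ has the product law used above. It is independent of the vectors of all but $d^2$ rows, and it takes at most $K^d=O(n^{1/8})$ values. A variance bound shows that the empirical and product laws have expected $\ell_1$ distance $O(n^{-3/8})$. Laws on $N$ points at $\ell_1$ distance $\theta\le1/2$ have entropies within $\theta\log(N/\theta)$ of each other. Hence w.h.p.\ the entropy in (R1) is within $o(1)$ of the left side of (\ref{eq:pop}).

\emph{Condition (R2).} Let $r=\dist(a,a')$ and $t\ge1$. If $r\le8t$, the condition is trivial for $C\ge8$. Otherwise (\ref{eq:approx}) gives $\rho(x^\circ_a,x^\circ_{a'})\ge(r-4)h\ge rh/2$. Every column $j$ counted in (R2) satisfies
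\[
|f(x^\circ_a,y_j)-f(x^\circ_{a'},y_j)|\le5th.
\]
By Lemma \ref{lem:analytic}(b), the set of such points has $Q$-measure at most $C_2(10t/r)^\alpha$. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over the pairs $a,a'$, w.h.p.\ the empirical measures of all these sets are within $n^{-1/3}$ of their $Q$-measures. Since $r\le2/h$, we have $n^{-1/3}\le h/2\le t/r$ for large $n$. Thus (R2) holds for a sufficiently large constant $C$. This proves Proposition \ref{prop:exist}. \qed

\section{Analysis of the $\SSA$ algorithm}\label{sec:ssa}
If $f$ is constant, the tree error defined below is zero and the same proof applies. We therefore assume that $f$ is not constant. Its level sets are then null, so $f(x,y)$ has no atoms under $P\times Q$. By Lemma \ref{lem:analytic}(b) there is $c_0>0$ such that
\begin{equation}\label{eq:c0}
\int G^2\,dQ\ge4c_0\quad\text{for all }G\in\G,
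\end{equation}
and such that the symmetric bound holds for columns.

\subsection{Initialization}
A \emph{marked law} $\tilde P$ is the joint law of a point $x\in X$ and a class from a finite set. Its \emph{spread} is $\E\rho(x,x')^2$, where $x$ and $x'$ are conditionally independent copies given the class. Marked laws on $Y$ are treated in the same way, using $\rho'$. Let $\tilde P_n$ and $\tilde Q_n$ be the empirical marked laws of the rows and columns after initialization. The following lemma is proved in Appendix \ref{app:init}.

\begin{lemma}\label{lem:init}
For every $s_*>0$ and every sufficiently large fixed $d$, w.h.p.\ both $\tilde P_n$ and $\tilde Q_n$ have spread at most $s_*$.
\end{lemma}

\subsection{Consistency of the algorithm. Proof of Theorem \ref{thm:fast}}
Put $D=d-d_1-1$. Given marked laws $\tilde P$ and $\tilde Q$, consider the infinite rooted tree in which every vertex has $D$ children and the levels alternate between rows and columns. Each vertex independently receives a latent vector and a class from the appropriate law. The \emph{data} consist of all the classes and the values of $f$ on all the edges.

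For a row root, let
\[
W=\E[\rho(x,x')^2\mid\text{data}],
\]
where $x,x'$ are independent draws from the posterior of the root vector. Define $W'$ in the same way for a column root.

\begin{theorem}\label{thm:tree}
There are $s_*>0$ and $D_0$, depending only on $(f,P,Q)$, with the following property. If $D\ge D_0$, and $\tilde P,\tilde Q$ have marginals $P,Q$ and spreads at most $s_*$, then $W=W'=0$ almost surely.
\end{theorem}

The proof is given in the next subsection.

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Choose $d_0$ so that Theorem \ref{thm:tree} and Lemma \ref{lem:init} apply for $d\ge d_0$.

\emph{The error on the tree.} Take two independent trees, one with a row root $x$ and one with a column root $y$. Let $e_t(\tilde P,\tilde Q)$ be the expected conditional variance of $f(x,y)$ given the signatures of the two roots, formed with $t$ in place of $T$. As $t$ grows, the signatures become finer and together generate all the data. Hence $e_t$ is nonincreasing. Under the hypotheses of Theorem \ref{thm:tree}, the data of the two trees determine $f(x,y)$, so $e_t\to0$ by martingale convergence.

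We claim that $e_T(\tilde P_n,\tilde Q_n)\to0$ in probability. By Lemma \ref{lem:init} and the law of large numbers, it suffices to treat deterministic sequences of marked laws whose spreads are at most $s_*$ and whose marginals converge to $P$ and $Q$. The set of classes is fixed, so every subsequence has a further subsequence with a weak limit $(\tilde P,\tilde Q)$. The spread is weakly continuous, so the limit satisfies the hypotheses of Theorem \ref{thm:tree}. For fixed $t$, the function $e_t$ is continuous at this limit, because the edge values have no atoms. Along the subsequence we obtain $\limsup e_T(\tilde P_n,\tilde Q_n)\le e_t(\tilde P,\tilde Q)$ for every $t$. This proves the claim.

\emph{Comparison with the graph.} Condition on the latent vectors and the initialization. The remaining permutations are still independent and uniform. Explore the walks from a bounded number of uniform roots, revealing the permutations one value at a time. Only $n^{o(1)}$ vertices are visited. Their indices can therefore be coupled with independent uniform indices, with failure probability $n^{-1+o(1)}$. We use this for a uniform pair $(i,j)$, and for the endpoints of one or two uniform edges of the matching $\pi_d$.

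For signatures $a,b$, let $p_{ab}$ be their probability in the two-tree model with laws $\tilde P_n,\tilde Q_n$. Let $\mu_{ab}$ be the conditional mean of $f(x,y)$, taken to be zero if $p_{ab}=0$. Let $\hat p_{ab}$ and $\hat\mu_{ab}$ be the corresponding frequency and average over the edges of $\pi_d$. The coupling controls the first two moments of $\hat p_{ab}$ and $\hat p_{ab}\hat\mu_{ab}$. Since there are $n^{o(1)}$ signatures,
\[
\E\sum_{a,b}\big(|\hat p_{ab}-p_{ab}|+|\hat p_{ab}\hat\mu_{ab}-p_{ab}\mu_{ab}|\big)\le n^{-1/2+o(1)}.
\]
As $|\hat\mu_{ab}|\le1$, it follows that $\E\sum_{a,b}p_{ab}|\hat\mu_{ab}-\mu_{ab}|\to0$.

The frequency of $(a,b)$ among all $n^2$ pairs is the product of the marginals of $\hat p$. Since $p$ is a product law, this frequency is within $2\|\hat p-p\|_1$ of $p$ in $\ell_1$. So replacing $\hat\mu$ by $\mu$ changes the expected loss by $o(1)$. By the coupling for a uniform pair, the expected loss of $\mu$ is $e_T(\tilde P_n,\tilde Q_n)+o(1)$. The claim above completes the proof.
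\end{proof}

\subsection{Reconstruction on the tree. Proof of Theorem \ref{thm:tree}}
We argue for a row root. The argument for a column root is symmetric, and all constants are chosen to serve both. If $\rho$ vanishes identically then $W=0$, so we may assume that $\G$ is nonempty. By the triangle inequality, every estimate $\hat x$ computed from the data and independent randomness satisfies
\begin{equation}\label{eq:W}
W\le4\,\E[\rho(x,\hat x)^2\mid\text{data}].
\end{equation}

Put $\delta=\min\{c_0,1/8\}$. Every $G\in\G$ has $G(y)=G(y')$ whenever $\rho'(y,y')=0$. Since $\G\times Y\times Y$ is compact, $\G$ is uniformly equicontinuous with respect to $\rho'$. Hence there is $s_0>0$ such that every law $\nu$ with $\iint(\rho')^2\,d\nu\,d\nu\le s_0$ satisfies $\mathrm{Var}_\nu(G)\le c_0$ for all $G\in\G$.

Set $s_*=\delta s_0/4$. Applying (\ref{eq:W}) to an independent draw from the class of the root gives $\E W\le4s_*$. Thus $\PP(W>s_0)\le\delta$, and likewise $\PP(W'>s_0)\le\delta$.

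\emph{Step 1: contraction.} We show that for large $D$ and all $s\in(0,s_0]$,
\begin{equation}\label{eq:halve}
\PP(W'>s)\le\delta\quad\Longrightarrow\quad\PP(W>s/2)\le\delta.
\end{equation}
Let $y_1,\dots,y_D$ be the vectors of the children. Let $\nu_j$ be the posterior of $y_j$ given the data in its own subtree, and let $W'_j$ be the corresponding copy of $W'$. Write $\nu_jG=\int G\,d\nu_j$ and $S=\{j:W'_j\le s\}$. Call the root \emph{well conditioned} on the event
\[
\mathcal E=\Big\{\inf_{G\in\G}\frac1D\sum_{j\in S}(\nu_jG)^2\ge c_0\Big\}.
\]
This event is determined by the data. Since $(\nu G)^2=\nu(G^2)-\mathrm{Var}_\nu(G)$ and $|G|\le1$, inequality (\ref{eq:c0}) gives
\[
\E\big[\mathbf 1_{j\in S}(\nu_jG)^2\big]\ge4c_0-\delta-c_0\ge2c_0.
\]
Let $N(\epsilon)$ be the size of a finite $\epsilon$-net of $\G$. The subtrees are independent, so Hoeffding's inequality on a $(c_0/4)$-net gives
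\[
\PP(\mathcal E^c)\le N(c_0/4)\,e^{-Dc_0^2/2}\le\delta/2
\]
for large $D$.

Let $\hat x$ be a measurable minimizer of $\sum_{j\in S}\big(f(x,y_j)-\nu_jf(\hat x,\cdot)\big)^2$ over $X$. Put $r_j=f(x,y_j)-\nu_jf(x,\cdot)$. Given $x$ and the data in the subtrees, the $r_j$ are independent and centered, with variance at most $s$ for $j\in S$. Write $f(\hat x,\cdot)-f(x,\cdot)=\rho(x,\hat x)G$ with $G\in\G$. Comparing the objective at $\hat x$ and at $x$ gives
\[
\rho(x,\hat x)^2\sum_{j\in S}(\nu_jG)^2\le2\rho(x,\hat x)\sum_{j\in S}r_j\,\nu_jG.
\]
On $\mathcal E$ this implies $\rho(x,\hat x)\le2\Theta/c_0$, where $\Theta=\sup_{G\in\G}|D^{-1}\sum_{j\in S}r_j\nu_jG|$. Restricting the supremum to an $\epsilon$-net changes it by at most $\epsilon D^{-1}\sum_{j\in S}|r_j|$. Hence $\E\Theta^2\le2s(N(\epsilon)/D+\epsilon^2)$, and (\ref{eq:W}) gives
\[
\E[W\mathbf 1_{\mathcal E}]\le\frac{32}{c_0^2}\Big(\frac{N(\epsilon)}D+\epsilon^2\Big)s\le\frac{\delta s}4.
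\]
For the last inequality we choose first $\epsilon$ and then $D_0$, both independently of $s$. Markov's inequality now proves (\ref{eq:halve}).

Iterating (\ref{eq:halve}) and its symmetric version shows that
\[
p=\max\{\PP(W>0),\PP(W'>0)\}\le\delta.
\]

\emph{Step 2: removing the exceptional vertices.} Choose an integer $m>2k/\alpha$. We claim that almost every $(y_1,\dots,y_m)\sim Q^m$ has the following property: if $f(x,y_j)=f(x',y_j)$ for all $j\le m$, then $\rho(x,x')=0$.

To see this, fix $\sigma>0$ and take a Euclidean $t$-net of $X\times X$ of size $O(t^{-2k})$, with $t$ small. A violation with $\rho(x,x')\ge\sigma$ yields a pair in the net at $\rho$-distance at least $\sigma/2$ whose $m$ differences are all $O(t)$. By Lemma \ref{lem:analytic}(b), this has probability $O(t^{-2k}(t/\sigma)^{\alpha m})$. Letting $t\to0$ and then $\sigma\to0$ proves the claim.

Almost surely, every set of $m$ children has this property. Suppose that $m$ children have $W'_j=0$. Their subtrees determine the functions $f(\cdot,y_j)$. The values on the edges to the root then determine $f(x,\cdot)$, so $W=0$. Therefore, for $D\ge2m$,
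\[
\PP(W>0)\le2^Dp^{D-m+1}\le p\,2^D8^{-D/2}\le p/2.
\]
The same bound holds for $W'$, and so $p=0$. \qed

\section{The lower bound. Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Additional matchings can only help an estimator, so we take $d=k+\ell$. The vector $\theta$ of all latent coordinates is uniform on $[0,1]^m$, where $m=dn$. Index the edges by pairs $e=(i,s)$. Assign to $(i,s)$ the $s$-th coordinate of the concatenated vector $(x_i,y_{\pi_s(i)})$. This is a bijection between the edges and the coordinates of $\theta$. Call $(i,s)$ \emph{repeated} if $\pi_s(i)=\pi_{s'}(i)$ for some $s'<s$. The expected number of repeated edges is $O(1)$.

\emph{The link.} Choose distinct rational points $y^a\in(0,1)^\ell$ for $a\in[d^2]$, and distinct rational points $x^t\in(0,1)^k$ for $t\in[d^2]^d$. Let $x^{(1)}$ and $y^{(1)}$ denote first coordinates. By Hermite interpolation and clearing denominators, there is a polynomial $p(x,y)$ with integer coefficients and the following two properties.
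\begin{itemize}
\item It is divisible by $x^{(1)}y^{(1)}$.
\item If $a$ first occurs in $t$ at position $s$, then $\nabla p(x^t,y^a)$ is a nonzero multiple of the $s$-th unit vector of $\R^d$.
\end{itemize}
These are compatible because $x^{(1)}y^{(1)}$ is nonzero at the interpolation points. Let $b$ be the degree of $p$. We take
\[
f(x,y)=\cos\big(2\pi q\,p(x,y)\big),\qquad\text{where $q$ is an integer with }q>12\,b\,e^{2db}.
\]

Define a polynomial map $F:[0,1]^m\to\R^m$ as follows. If $e=(i,s)$ is not repeated, let $F_e(\theta)=p(x_i,y_{\pi_s(i)})$. Otherwise let $F_e(\theta)$ be the coordinate assigned to $e$. Write $qF(\theta)=N+R$ with $N\in\mathbb Z^m$ and $R\in[0,1)^m$. The observations are a function of $R$. We derive a lower bound on $H(N\mid R)$ and show that an accurate estimator would violate it. All entropies are conditional on the permutations and on any independent randomness.

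\emph{The entropy is large.} We first show that $\det\nabla F$ is not the zero polynomial. Color the columns with $d^2$ colors so that distinct columns with a common neighbor get distinct colors. This can be done greedily. Put $y_j=y^a$, where $a$ is the color of $j$. Put $x_i=x^t$, where $t$ lists the colors of $\pi_1(i),\dots,\pi_d(i)$. At this point each row of $\nabla F$ has exactly one nonzero entry, located at its assigned coordinate. So the determinant is nonzero there.

The determinant has integer coefficients, and its degree in each variable is at most $db$. Every complex number $z$ satisfies $\int_0^1\log|t-z|\,dt\ge-2$. Thus integrating the logarithm of the absolute value over one variable gives at least the same quantity for the leading coefficient in that variable, minus $2db$. After $m$ steps the leading coefficient is a nonzero integer. Hence
\[
\E\log|\det\nabla F(\theta)|\ge-2dbm.
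\]
By B\'ezout's theorem, a point has at most $b^m$ nonsingular preimages under $F$. Writing $H_c$ for differential entropy, the change of variables formula gives
\[
H_c(F(\theta))=\E\log|\det\nabla F(\theta)|-H(\theta\mid F(\theta))\ge-m(2db+\log b).
\]
Since $H_c(R)\le0$, we conclude that
\begin{equation}\label{eq:large}
H(N\mid R)=H_c(qF(\theta))-H_c(R)\ge m(\log q-2db-\log b).
\end{equation}

\emph{An accurate estimator makes it small.} Suppose that the least achievable expected loss tends to zero along a subsequence, and let $\hat M$ be estimators with vanishing expected loss. Choose $\lceil\sqrt n\rceil$ rows and $\lceil\sqrt n\rceil$ columns uniformly at random. Let $S$ consist of their latent vectors, rounded to multiples of $1/n$. Then $H(S)=o(n)$.

For each $i$, let $\hat x_i$ minimize the sum of $(\hat M_{ij}-f(\hat x_i,\tilde y_j))^2$ over the chosen columns, where $\tilde y_j$ is the rounded vector. In the empirical $L^2$ norm on these columns, the distance between $f(\hat x_i,\cdot)$ and $f(x_i,\cdot)$ is at most twice the error of row $i$ of $\hat M$, plus $O(1/n)$. The uniform law of large numbers then gives
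\[
\frac1n\sum_i\E\|f(\hat x_i,\cdot)-f(x_i,\cdot)\|_{L^2(Q)}^2\to0.
\]
Construct $\hat y_j$ in the same way. All these estimates are functions of $(R,S)$.

If $f(x,\cdot)=f(\hat x,\cdot)$ on $Y$, then $Y$ is covered by the countably many algebraic sets on which $q(p(x,\cdot)\pm p(\hat x,\cdot))$ equals a given integer. One of them has positive measure and so is all of $Y$. Setting $y^{(1)}=0$ shows that its integer is zero, so $p(x,\cdot)=\pm p(\hat x,\cdot)$. The same holds for columns. By compactness, there is $\epsilon>0$ such that $L^2$ errors at most $\epsilon$ in both a row and a column imply
\[
\big|\,|p(x,y)|-|p(\hat x,\hat y)|\,\big|\le1/q.
\]
Thus, except on $o(m)$ edges in expectation, $N_e$ belongs to a set of at most six integers determined by $(R,S)$. Every $N_e$ has a bounded range. Allowing $\log2$ per edge to indicate whether it is an exception, we obtain
\[
H(N\mid R)\le H(S)+\sum_eH(N_e\mid R,S)\le m\log12+o(m).
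\]
By the choice of $q$, this contradicts (\ref{eq:large}). Hence the least achievable expected loss is bounded away from zero for large $n$. \qed

\section{Conclusions and Open Questions}\label{sec:open}
For analytic links, consistent completion from random matchings requires exactly $k+\ell+1$ entries per row in the worst case, whether or not the link is known. The main remaining question is computational. The constant $d_0$ in Theorem \ref{thm:fast} depends on the model, and we do not know whether a polynomial-time algorithm can succeed at a degree that depends only on $k$ and $\ell$. Our analysis of $\SSA$ also gives no rate of convergence.

There are statistical questions as well. We have not optimized the exponent $1/(8d^2)$, and analytic links may permit errors smaller than every power of $n$. Theorem \ref{thm:lower} exhibits one hard link for each pair of dimensions. It would be interesting to determine the threshold for each individual link.

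\begin{thebibliography}{99}\small
\bibitem{BS} \'A. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. \emph{Random Structures Algorithms}, 2018.
\bibitem{BJ} S. Bhojanapalli and P. Jain. Universal matrix completion. \emph{ICML}, 2014.
\bibitem{BM} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 1988.
\bibitem{BC} C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.}, 2019.
\bibitem{BCLS} C. Borgs, J. Chayes, C. Lee and D. Shah. Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation. \emph{NeurIPS}, 2017.
\bibitem{Bow} L. Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. \emph{Groups Geom. Dyn.}, 2010.
\bibitem{CCW} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 1999.
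\bibitem{Cha} S. Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 2015.
\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}. Wiley, 2006.
\bibitem{FY} J.-P. Fran\c{c}oise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.}, 1997.
\bibitem{GLZ} D. Gamarnik, Q. Li and H. Zhang. Matrix completion from $O(n)$ samples in linear time. \emph{COLT}, 2017.
\bibitem{GLMZ} C. Gao, Y. Lu, Z. Ma and H. Zhou. Optimal estimation and completion of matrices with biclustering structures. \emph{JMLR}, 2016.
\bibitem{GR} R. Gunning and H. Rossi. \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{Har} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
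\bibitem{LSSY} Y. Li, D. Shah, D. Song and C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. arXiv:1705.04867, 2017.
\bibitem{Luc} W. L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.}, 1994.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{COLT}, 2014.
\bibitem{RSB} E. Riegler, D. Stotz and H. B\"olcskei. Information-theoretic limits of matrix completion. \emph{ISIT}, 2015.
\bibitem{SPD} T. Sadhukhan, M. Paul and R. Dwivedi. Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965, 2024.
\bibitem{Son} E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 2002.
\bibitem{Xia} Y. Xiang, T. Zhang, X. Wang, A. Shojaie and N. Simon. On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874, 2021.
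\bibitem{Xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. \emph{ICML}, 2018.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:analytic}}\label{app:analytic}
Extend $f$ to a bounded holomorphic function on $U_X\times U_Y$, where $U_X$ and $U_Y$ are convex open complex neighborhoods of $X$ and $Y$. Put $F_y(x,x')=f(x,y)-f(x',y)$ for $y\in U_Y$.

We use the following division theorem \cite[Chapter II, Section D]{GR}. Suppose $F_1,\dots,F_m$ are holomorphic on a neighborhood of a point $z$. Then there are a closed polydisc $\Delta$ around $z$, contained in that neighborhood, and a constant $c$ with the following property. Every $F$ that is holomorphic near $\Delta$, and whose germ at $z$ lies in the ideal generated by the $F_s$, can be written on $\Delta$ as $\sum_sa_sF_s$ with $\sup_\Delta|a_s|\le c\sup_\Delta|F|$.

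\emph{Part (a).} Fix $z\in X\times X$. The ring of germs at $z$ is Noetherian, so finitely many of the $F_y$ generate the ideal generated by all of them. The $F_y$ are uniformly bounded. By the division theorem and the compactness of $X\times X$, there are a finite set $Y_0\subset U_Y$ and a constant $c'$ such that
\[
\sup_{y\in U_Y}|F_y(x,x')|\le c'\max_{y\in Y_0}|F_y(x,x')|\quad\text{on }X\times X.
\]
Normalize each nonzero function $y\mapsto F_y(x,x')$ to have supremum one on $U_Y$. By Montel's theorem, these functions have compact closure under locally uniform convergence. By the last inequality, the closure does not contain zero. A nonzero holomorphic function on $U_Y$ is nonzero at some point of $Y$. By compactness, there are $y^1,\dots,y^m\in Y$ and $C_1$ such that
\begin{equation}\label{eq:bernstein}
\rho(x,x')\le\sup_{y\in U_Y}|F_y(x,x')|\le C_1\max_s|F_{y^s}(x,x')|\le C_1\rho(x,x').
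\end{equation}

\emph{Parts (b) and (c).} By (\ref{eq:bernstein}) and Montel's theorem, $\G$ is compact and its members extend to holomorphic functions bounded by $C_1$ on $U_Y$. Convergence in $\G$ therefore implies convergence of all derivatives near $Y$. No member vanishes identically, since each has norm one.

Hence for every $(G,y)\in\G\times Y$, some directional derivative of $G$ of some order $r\ge0$ is nonzero at $y$. The same derivative is bounded away from zero on a ball around $y$, uniformly over a neighborhood of $G$. If $r\ge1$ and $|\psi^{(r)}|\ge c$ on an interval, then the set $\{|\psi|\le t\}$ has length $O_r((t/c)^{1/r})$ \cite{CCW}. By Fubini's theorem, the part of $\{|G|\le t\}$ in the ball has volume $O(t^{1/r})$. If $r=0$, this part is empty for small $t$. Finitely many of these neighborhoods cover $\G\times Y$. Since $Q$ has a bounded density, (b) follows.

The same argument, applied to the single function $F$ in (c), bounds the volume of $\{|F|\le t\}$ by a constant times a positive power of $t$. This makes $\log|F|$ integrable. \qed

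\section{Proof of Lemma \ref{lem:init}}\label{app:init}
Here $o_d(1)$ denotes a deterministic quantity that does not depend on $n$ and tends to zero as $d\to\infty$. We treat the rows, and we begin with a spectral gap argument of the kind used in \cite{BJ}.

Let $E=\frac n{d_1}\sum_{s\le d_1}\Pi_s-\mathbf1\mathbf1^{\top}$, so that $A-M=M\circ E$. The norm of $\sum_{s\le d_1}\Pi_s$ on $\mathbf1^\perp$ converges in probability to $2\sqrt{d_1-1}$ \cite{BC}. Hence $\|E\|\le3n/\sqrt{d_1}$ w.h.p.

Given $\epsilon>0$, uniform continuity of $f$ gives a matrix $M'$ with at most $b=b(\epsilon)$ distinct rows, with entries in $[-1,1]$, that is within $\epsilon$ of $M$ in every entry. The matrix $M'\circ E$ is a sum of at most $b$ terms $D_1ED_2$ with diagonal contractions $D_1,D_2$. The absolute row and column sums of $(M-M')\circ E$ are at most $2\epsilon n$. Therefore
\[
\|A-M\|\le\inf_\epsilon\big(3b(\epsilon)/\sqrt{d_1}+2\epsilon\big)n=o_d(1)\,n.
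\]

Let $\Pi^\perp$ be the orthogonal projection onto the complement of the range of $Z$, and let $q=\lceil\log_2n\rceil$. Theorems 9.2 and 10.6 of \cite{HMT} give
\[
\E_\Xi\|\Pi^\perp A\|^{2q+1}\le O(\sqrt n)\,\sigma_{d+1}(A)^{2q+1},
\]
where $\sigma_{d+1}$ is the $(d+1)$-st largest singular value. By Markov's inequality, $\|\Pi^\perp A\|\le2\sigma_{d+1}(A)$ w.h.p. Since $\sigma_{d+1}(M)\le n/\sqrt d$, we obtain
\[
\|\Pi^\perp M\|\le2n/\sqrt d+3\|A-M\|=o_d(1)\,n.
\]
The nuclear norm of $M'$ is at most $\sqrt b\,n$. Hence, for every $\epsilon$,
\[
\|\Pi^\perp M\|_F^2=\langle\Pi^\perp M,M'\rangle+\langle\Pi^\perp M,M-M'\rangle\le\|\Pi^\perp M\|\sqrt b\,n+\epsilon n^2.
\]
It follows that $\|\Pi^\perp M\|_F^2\le o_d(1)\,n^2$.

The rows $w_i$ of $\sqrt nZ$ have mean squared norm at most $2d$. So at most a fraction $2/d$ of them lie in the unbounded cell. If $i$ and $i'$ lie in the same bounded cell, then rows $i$ and $i'$ of $ZZ^{\top}M$ are at distance at most $n^{-1/2}\|w_i-w_{i'}\|\,\|M\|\le\sqrt n/d$.

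Let $I$ be a uniform row and let $I'$ be uniform in its class. Then $I'$ is also uniform, and the preceding bounds give
\[
\E_{I,I'}\ \frac1n\sum_j(M_{Ij}-M_{I'j})^2\le o_d(1).
\]
By the uniform law of large numbers and (\ref{eq:c0}), w.h.p.\ the inner average is at least $4c_0\rho(x_I,x_{I'})^2-o(1)$, uniformly in $I$ and $I'$. Thus the spread of $\tilde P_n$ is at most $o_d(1)+o(1)$ w.h.p., which proves the lemma. \qed

\end{document}
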